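# Decision Trees for Geometric Models in Unknown Pose

Claude

*Autonomous unpublished manuscript*

## Abstract

A point probe asks whether an object covers a given point of an image. The theory of probe decision trees of Arkin, Meijer, Mitchell, Rappaport and Skiena assumes that each of $k$ models has a known position, orientation and scale. We show that, for models that are far from symmetric, this assumption can be removed at an additive polylogarithmic cost.

Let the unknown pose lie in a closed group of affine maps of $\mathbb R^d$, with $d$ fixed. Suppose that every placed model lies in the unit ball, has boundary size at most $n$, has volume at least $\eta$, and changes by volume at least $\eta$ under every large change of pose. Then $\eta^{-1}\lg(2k)\,\mathrm{polylog}(2n/\eta\sigma)$ probes assign one pose to each model, and the pose of the model that is present is correct to within $\sigma$. No convexity, connectivity or general position is needed. Different models may be arbitrarily similar, and answers within an inverse-polynomial distance of the boundary may be wrong.

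For translates of pixel sets that fill a constant fraction of an $N$-pixel image, we obtain the bound $O(\lg N\,\lg kN)$. This is optimal in the worst case to within $O((\lg\lg N)^2)$ when $k$ is between $N$ and a quasi-polynomial in $N$.

## 1. Introduction

A model-based vision system holds a library of shapes and must decide which of them appears in a scene, and where. Arkin, Meijer, Mitchell, Rappaport and Skiena [2] measured the cost of this task by the height of a binary decision tree whose nodes are point probes. They proved that $\lceil\lg k\rceil$ probes identify one of $k$ polygons if the polygons have a common interior point and no two share a piece of boundary. When boundaries are shared, $k-1$ probes can be necessary.

These results treat every model as fixed in the image. The application described in [2] involves translated, rotated and scaled copies, and relies on a preliminary probing scheme to factor out the pose. In this paper we bound the cost of that preliminary step.

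Fix a dimension $d$. The image is the unit ball $B\subset\mathbb R^d$, and probes are points of $B$. Let $G$ be a closed subgroup of the affine group, such as the translations, the rigid motions, the similarities, or the whole group. We write affine maps as $(d+1)\times(d+1)$ matrices. The *size* of $g$ is $|g|=\|g-1\|$, in the spectral norm. Up to a factor of 2, this is the farthest that $g$ moves a point of $B$.

Two parameters, $n\ge1$ and $0<\eta\le1$, describe a Borel set $P\subseteq B$.

- $P$ has *boundary size* at most $n$ if, for every $0<t\le1$, the points within distance $t$ of its boundary have volume at most $nt$. A polyhedron with $m$ facets has boundary size $O(m)$, whatever its topology. Curved boundaries are allowed.
- $P$ is *$\eta$-asymmetric* if $\mathrm{vol}(P)\ge\eta$ and $\mathrm{vol}(P\triangle hP)\ge\eta$ for every $h\in G$ with $|h|\ge1/2$.

The second condition concerns only large changes of pose. If $G$ consists of translations, it holds with $\eta=\Omega(\mathrm{vol}\,P)$, because five repetitions of such an $h$ move $P$ off itself.

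A *placement* is a set in $B$ that satisfies both conditions. A *library* consists of models $M_1,\dots,M_k$, each with a nonempty set of *allowed poses* $g\in G$ for which $gM_i$ is a placement. There may be a continuum of allowed poses. The scene is one such set $gM_i$, with $g$ and $i$ unknown.

A *pose tree* is a decision tree in which each leaf assigns an allowed pose $g_i$ to every model $M_i$. It has *accuracy* $\sigma$ if, whenever the scene is $gM_i$, the leaf reached satisfies $|g_ig^{-1}|\le\sigma$. Such a tree need not discover $i$: its leaves are instances of the fixed-position problem. A tree is *$\delta$-tolerant* if it remains correct when probes at distance less than $\delta$ from the boundary of the scene are answered arbitrarily.

**Main results.**

- Every library has a $\delta$-tolerant pose tree of accuracy $\sigma$ and height
$$O\big(\eta^{-1}\,\lg(2k)\,\lg^{c}(2n/\eta\sigma)\big),$$
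where $\delta=(\eta\sigma/2n)^{c}$ and $c$ depends only on $d$ (Theorem 2).
- Recognition in unknown pose therefore costs at most this many probes more than the hardest fixed-position instance solved with tolerance $4\sigma$. For a discrete set of poses more than $\sigma$ apart, no tolerance is lost (Corollary 1).
- For integer translates of pixel sets, each covering at least a fraction $\rho$ of an $N$-pixel image, height $O(\rho^{-1}\lg N\,\lg kN)$ suffices to find exact positions (Theorem 3).
- In the pixel setting with $\rho=1/10$, height $\Omega(\lg N\,\lg k/(\lg\lg N)^2)$ is sometimes necessary, for $k$ between $N$ and any fixed quasi-polynomial in $N$ (Theorem 4).

**Motivation.** One can handle an unknown pose by putting a copy of each model into the library for each pose, as suggested in [2]. The resulting library is usually degenerate. Two translates of a polygon along an edge already share boundary, and in a digital image all boundaries lie on a common grid. The halving theorem of [2] then fails to apply. Its greedy approximation theorem still applies, but does not say how large the optimum is.

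Two direct methods are also expensive. Random probes need on the order of $1/\sigma$ trials to notice that a square has moved by $\sigma$. Tracing the boundary takes a number of probes that grows at least linearly with the number of edges. For constant $\eta$, our bound is polylogarithmic in both quantities, so it covers ragged or nearly periodic shapes. Its tolerance also answers, for the pose stage, the request in [2] for trees that are both robust and efficient.

**Relation with previous work.** Fixed-position probing was extended to concept classes in [1]. Nowak [14] gave general conditions, related to non-degeneracy, under which balanced probes exist. Bshouty and Makhoul [4] discuss the general connection between balanced probes and tree height. Friedman [8] obtained logarithmic dependence on the accuracy for smooth parametric classes, with constants that depend on the class and the target.

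Joseph and Skiena [9] identify a convex polygon in unknown pose with a number of finger probes linear in its number of sides. Korman, Reichman and Tsur [12] match smooth images under affine maps with a number of queries polynomial in the inverse error. Crombez, da Fonseca and Gerard [5] locate a translate of one lattice shape, counting only misses, and obtain logarithmic or better bounds under convexity assumptions.

The closest question that we know is the Shift Finding problem of Braverman, Krauthgamer, Krishnan and Sapir [3], which concerns one pattern translated along a line. They give an $O(\sqrt N)$ bound, announce $O(N^{1/3}\lg N)$, and ask for a polylogarithmic one. Such a bound follows from Theorem 3, but our concern is with whole libraries and with continuous, non-commuting changes of pose.

Several ideas in our proofs are borrowed. Eliminating pairs of distant candidates is Dasgupta's splitting method [6]. Lemma 2 is a version of the usual extraction of an expanding subgraph [10, 11], and Lemma 3 uses ball growing as in [13]. The shrinking of iterated commutators is classical [15] and also underlies the Solovay–Kitaev algorithm [7]. We prove the forms that we need.

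## 2. Arrangements of Placed Models

Implied constants depend only on $d$ unless stated otherwise. Let $\mu$ be a left Haar measure on $G$, and let $G_t=\{g\in G:|g|<t\}$. If $g\in G_{1/2}$, then $\|g\|\le3/2$ and $\|g^{-1}\|\le2$. Such a map changes volumes by at most a constant factor, and conjugation by it changes sizes by a factor of at most 3. A *word* in a set $T\subseteq G$ is a product of members of $T$ and their inverses.

Call a set *tame* if it equals $g^{-1}P$ for a placement $P$ and some $g\in G_{1/2}$. If $X$ is tame and $g,g'\in G_{1/2}$, then
$$\mathrm{vol}\{y:1_X(gy)\ne1_X(g'y)\}=O(n\|g-g'\|).\tag{1}$$
Indeed, every such $y$ lies in a ball of constant radius. The segment from $gy$ to $g'y$ therefore has length $O(\|g-g'\|)$, and it meets the boundary of $X$.

In [2], each cell of an arrangement is labeled with the number of models covering it. We use a weighted form of this label. For a random set $X$, let
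$$f_X(x)=\Pr[x\in X],\qquad \mathrm{Maj}(X)=\{x:f_X(x)>1/2\}.$$
A point $x$ is *$\varepsilon$-balanced* if $\varepsilon<f_X(x)<1-\varepsilon$. We call $X$ *$(\varepsilon,\zeta)$-unanimous* if its $\varepsilon$-balanced points have volume at most $\zeta$. If such an $X$ is always tame, then
$$\mathbb E\,\mathrm{vol}(X\triangle\mathrm{Maj}(X))=\int\min(f_X,1-f_X)=O(\varepsilon+\zeta).\tag{2}$$

Conditioning on an event of probability at least $1/2$ at most doubles $f_X$ and $1-f_X$, so it leaves $X$ $(2\varepsilon,\zeta)$-unanimous. The *mixture* of a random pair $(X,h)$ is the random set equal to $X$ or to $hX$ according to a fair coin.

We first show that asymmetry passes to small motions and to nearby sets.

**Lemma 1** *Let $c_1=1/(4\cdot3^d)$. If $P$ is $\eta$-asymmetric and $\mathrm{vol}(P\triangle Q)\le c_1\eta$, then $\mathrm{vol}(Q\triangle hQ)\ge c_1\eta|h|$ for every $h\in G_{1/2}$.*

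**Proof.** Let $h\ne1$, and suppose that $|h^i|<1/2$ for all $i\le q$. The average $A$ of $1,h,\dots,h^{q-1}$ satisfies $\|A-1\|\le1/2$, and $h^q-1=q(h-1)A$. Thus $1/2>|h^q|\ge q|h|/2$, so $q<1/|h|$.

There is therefore a least $p$ with $|h^p|\ge1/2$, and $p\le2/|h|$. Each $h^i$ with $i\le p$ has norm at most 3. By the triangle inequality,
$$\eta\le\mathrm{vol}(P\triangle h^pP)\le(1+3^d)\,\mathrm{vol}(P\triangle Q)+3^dp\,\mathrm{vol}(Q\triangle hQ).$$
The first term on the right is at most $\eta/2$, and the claim follows. $\square$

For a random element $h$ of $G$ and a set $U\subseteq G$, write $\partial U=\mathbb E\,\mu(U\triangle hU)$. Think of the pairs $(u,hu)$ as the edges of a graph, so that $\partial U$ measures the edges with exactly one end in $U$.

**Lemma 2** *Let $V\subseteq G$ have finite positive measure and satisfy $\partial V\le\beta\mu(V)$. Let $V$ be partitioned into at most $2^\ell$ measurable cells. Then some union $U$ of cells has positive measure, satisfies $\partial U\le2\beta\mu(U)$, and has the following property. If $\chi:U\to\{0,1\}$ is constant on cells and has mean $p$, then*
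$$\mathrm{cut}(\chi):=\mathbb E\,\mu\{u\in U:hu\in U,\ \chi(hu)\ne\chi(u)\}\ \ge\ \frac\beta\ell\min(p,1-p)\,\mu(U).$$

**Proof.** Let $\mathrm{Ent}(U)\in[0,\ell]$ be the entropy of the cell containing a uniformly random point of $U$. Among the unions of cells of positive measure, choose $U$ to minimize
$$\Phi(U)=\frac{\partial U}{\mu(U)}+\frac\beta\ell\,\mathrm{Ent}(U).$$
Then $\partial U/\mu(U)\le\Phi(V)\le2\beta$.

Suppose $0<p<1$, and let $U_0,U_1$ be the color classes. With $H$ denoting binary entropy,
$$\partial U_0+\partial U_1=\partial U+2\,\mathrm{cut}(\chi),$$
$$\mathrm{Ent}(U)=H(p)+(1-p)\mathrm{Ent}(U_0)+p\,\mathrm{Ent}(U_1).$$
Minimality gives
$$0\le(1-p)\Phi(U_0)+p\,\Phi(U_1)-\Phi(U)=\frac{2\,\mathrm{cut}(\chi)}{\mu(U)}-\frac\beta\ell H(p).$$
It remains to use $H(p)\ge2\min(p,1-p)$. $\square$

The next lemma enlarges a unanimous family of pairs to a unanimous family indexed by a nearly invariant set of poses. Fix $0<r\le1/100$. Partition $G_{1/2}$ into at most $2^\ell$ Borel cells of diameter less than $r/2$ in the matrix norm, where $\ell\ge2$ is an integer and $\ell=O(\lg(1/r))$. A cell containing $g$ lies in $gG_r$, so $\mu(G_{1/2})\le2^\ell\mu(G_r)$.

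**Lemma 3** *Let $(X,h)$ be a random pair such that $X$ and $hX$ are tame and the mixture is $(\varepsilon,\zeta)$-unanimous. Suppose that $h$ takes values in a set $T\subseteq G$ of maps of size at most $\tau$. Let $L$ be an integer with $\ell\le L\le1/(100\tau)$. Then there is a set $U\subseteq G_{1/10}$ of positive measure such that:*

*(a) every member of $U$ has the form $xz$, where $x$ is a word in $T$ of length at most $L$ and $z\in G_r$;*

*(b) $\partial U\le(4\ell/L)\,\mu(U)$;*

*(c) if $u$ is uniform in $U$ and independent of $X$, then $u^{-1}X$ is $\big(4L\varepsilon,\ O((\zeta+nr)/\varepsilon)\big)$-unanimous.*

**Proof.** Let $V_i$ be the union of the sets $xG_r$ over all words $x$ in $T$ of length at most $i$. These sets are open and increasing. The bounds on $L\tau$ and $r$ give $V_L\subseteq G_{1/10}$, so $\mu(V_L)\le2^\ell\mu(V_0)$.

Since $(1+\ell/L)^L\ge2^\ell$, some $i<L$ has $\mu(V_{i+1})\le(1+\ell/L)\mu(V_i)$. As $hV_i\subseteq V_{i+1}$, we get $\partial V_i\le(2\ell/L)\mu(V_i)$. Apply Lemma 2 to $V_i$, with the cells fixed above and $\beta=2\ell/L$. The resulting set $U$ satisfies (a) and (b).

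For (c), let $W$ be the mixture. Choose a representative of each cell, and let $\bar u$ be the representative of the cell containing $u$. Each point $y\in\mathbb R^d$ defines a coloring of $U$ that is constant on cells:
$$\chi_y(u)=1_{\mathrm{Maj}(W)}(\bar uy).$$
Put
$$e(u,y)=1[\bar uy\text{ is }\varepsilon\text{-balanced for }W]+\Pr[1_W(uy)\ne1_W(\bar uy)],$$
and let $e(y)$ be its average over $u\in U$. Unanimity and (1) give $\int e(y)\,dy=O(\zeta+nr)$. Thus $e(y)\le\varepsilon$ outside a set of volume $O((\zeta+nr)/\varepsilon)$.

Fix $y$ with $e(y)\le\varepsilon$. For each $u$ we have $\Pr[1_W(uy)\ne\chi_y(u)]\le\varepsilon+e(u,y)$. For $u$ uniform in $U$ and independent of $(X,h)$, it follows that
$$\Pr[1_X(uy)\ne\chi_y(u)]+\Pr[1_{hX}(uy)\ne\chi_y(u)]\le4\varepsilon.\tag{3}$$

We always have $1_X(uy)=1_{hX}(huy)$. So if an edge $(u,hu)$ inside $U$ has ends of different colors, then either $\chi_y(u)\ne1_X(uy)$ or $\chi_y(hu)\ne1_{hX}(huy)$. In the second case substitute $u'=hu$, which preserves $\mu$ for each fixed $(X,h)$. Then (3) gives $\mathrm{cut}(\chi_y)\le4\varepsilon\mu(U)$.

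By Lemma 2, the mean of $\chi_y$ is within $2L\varepsilon$ of 0 or 1. By (3), the value $f_{u^{-1}X}(y)=\Pr[uy\in X]$ differs from that mean by at most $4\varepsilon\le2L\varepsilon$. This proves (c). $\square$

## 3. Finding a Balanced Probe

The halving theorem of [2] moves a probe along a path on which the label changes by one at each step. In a degenerate arrangement the label can jump, so we move a whole set $Uy$ of probes instead.

Suppose that there is no balanced probe. By Lemma 3, the average label on $Uy$ is close to 0 or 1 for almost all $y$. If a typical value $s$ of $h$ commutes with the members of $U$, then $U(sy)=(sU)y$ is nearly the same set as $Uy$. The average label cannot jump along $y,sy,s^2y,\dots$, which forces a symmetry that the models do not have. The main work is to replace the given motions by motions that nearly commute.

**Theorem 1** *There are constants $a$ and $\Lambda_0$, depending only on $d$, with the following property. Let $\Lambda\ge\Lambda_0$ be an integer, put $\lambda=2^{-\Lambda}$ and $\varepsilon=\eta\Lambda^{-a}$, and suppose that $n\le1/\lambda$ and $\eta\ge\lambda$. Let $(P,h)$ be a random pair with finitely many values, such that $P$ and $hP$ are placements, $h\in G$ and $|h|\ge\lambda$. Then the $\varepsilon$-balanced points of the mixture have volume greater than $\lambda^{18}$.*

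**Proof.** Set
$$D=(d+1)^4,\qquad m=19D,\qquad a=4m+4,\qquad r=\lambda^{18}.$$
We use Lemma 3 with this $r$, so $\ell=O(\Lambda)$. The constant $\Lambda_0$ is chosen last, large enough for the estimates below. In particular $\varepsilon\ge\lambda^2$. Assume, for a contradiction, that the mixture is $(\varepsilon,r)$-unanimous.

*Step 1: the motions are small.* By (2), $\mathbb E\,\mathrm{vol}(P\triangle hP)=O(\varepsilon)$. Asymmetry and Lemma 1 give $\mathrm{vol}(P\triangle hP)\ge c_1\eta\min(|h|,1/2)$. By Markov's inequality, there is $\tau=O(\Lambda^{-a})$ such that the event $E_0=\{|h|\le\tau\}$ has probability at least $1/2$.

*Step 2: short words control long words.* Let $L_i=\Lambda^{4(m-i)+2}$ for $0\le i\le m$. Then $\ell\le L_i\le1/(100\tau)$. We define events $E_0\supseteq E_1\supseteq\dots\supseteq E_m$, and write $T_i$ for the set of values of $h$ on $E_i$.

Given $E_i$ with probability at least $2^{-i-1}$, the conditional mixture is $(2^{i+1}\varepsilon,r)$-unanimous. Lemma 3 with $L=L_i$ gives a set $U_i$. Let $E_{i+1}$ be the part of $E_i$ on which
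$$\mu(U_i\triangle hU_i)\le(8\ell/L_i)\,\mu(U_i).\tag{4}$$
By (b) and Markov's inequality, $\Pr[E_{i+1}\mid E_i]\ge1/2$.

The linear operators on $(d+1)\times(d+1)$ matrices form a normed space of dimension $D$. Let $\mathcal B$ be its unit ball, and let $\mathrm{Ad}(x)$ be the operator $Y\mapsto xYx^{-1}$. Define
$$K_i=\mathrm{conv}\{\pm\mathrm{Ad}(x):x\text{ is a word in }T_i\text{ of length at most }2L_i\}+r\mathcal B.$$
All these words lie in $G_{1/2}$, so
$$4\mathcal B\supseteq K_0\supseteq K_1\supseteq\dots\supseteq K_m\supseteq r\mathcal B.$$
Since $(4/r)^D\le\lambda^{-m}$, some $i<m$ satisfies $\mathrm{vol}\,K_i\le\lambda^{-1}\mathrm{vol}\,K_{i+1}$. Fix this $i$, and write $U=U_i$.

Suppose that $A\in K_i$ has norm $t$ in the norm whose unit ball is $K_{i+1}$. Then $2K_i$ contains at least $t$ translates of $K_{i+1}$ with disjoint interiors, centered on the segment from $-A$ to $A$. Comparing volumes gives
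$$K_i\subseteq2^D\lambda^{-1}K_{i+1}.\tag{5}$$

*Step 3: a word whose conjugates nearly commute.* Write $[Y,Z]=YZ-ZY$. Call a word *short* if it is a word in $T_{i+1}$ of length at most $2L_{i+1}$. Start with any $w_0\in T_{i+1}$. Given $w_j$, look for a short $x$ such that $w'=xw_jx^{-1}$ satisfies
$$\|[w_j,w']\|>\lambda^4|w_j|.$$
If there is one, set $w_{j+1}=(w_jw')(w'w_j)^{-1}$. Otherwise stop, and set $w=w_j$ and $\kappa=|w|$.

We have $[w_j,w']=[w_j-1,w'-1]$ and $w_{j+1}-1=[w_j,w'](w'w_j)^{-1}$. Hence
$$\|[w_j,w']\|\le6|w_j|^2,\qquad \tfrac14\|[w_j,w']\|\le|w_{j+1}|\le24|w_j|^2.$$
A step from $w_j$ is therefore possible only if $|w_j|>\lambda^4/6$, and it yields $|w_{j+1}|\ge\lambda^8/24$. Since $24\tau\le1/2$, induction gives $24|w_j|\le2^{-2^j}$. The process thus stops at an index $j$ with $2^j\le8\Lambda$, and
$$\lambda^9\le\kappa\le\tau.\tag{6}$$

Each step multiplies the length of the word by 4 and adds at most $8L_{i+1}$. So $w$ is a word in $T_{i+1}$ of length $O(\Lambda^2L_{i+1})$. The function $g\mapsto\mu(U\triangle gU)$ is subadditive and unchanged by inversion. By (4),
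$$\mu(U\triangle wU)=O(\Lambda^3L_{i+1}/L_i)\,\mu(U)=O(1/\Lambda)\,\mu(U).$$
Hence $U'=U\cap w^{-1}U$ has at least half the measure of $U$.

Consider the linear map $\Psi(A)=[w-1,A(w-1)]$ on operators $A$. It satisfies
$$\|\Psi(A)\|\le2\kappa^2\|A\|,\qquad \Psi(\mathrm{Ad}(x))=[w,xwx^{-1}].$$
By the stopping rule, $\|\Psi(A)\|\le2\lambda^4\kappa$ on $K_{i+1}$. By (5), $\|\Psi(A)\|=O(\lambda^3\kappa)$ on $K_i$.

For $u\in U$ put $s_u=u^{-1}wu$, so that $\kappa/3\le|s_u|\le3\kappa$. Let $u,u'\in U$. By (a), the operator $\mathrm{Ad}(uu'^{-1})$ is within $O(r)$ of $K_i$. Also $u[s_u,s_{u'}]u^{-1}=\Psi(\mathrm{Ad}(uu'^{-1}))$. Therefore
$$\|[s_u,s_{u'}]\|=O(\lambda^3\kappa)\qquad\text{for all }u,u'\in U.\tag{7}$$

*Step 4: a unanimous pair with nearly commuting motions.* Draw $P$ conditionally on $E_i$. For an independent $u$ uniform in $U$, part (c) says that $u^{-1}P$ is $(\varepsilon_1,\lambda^{14})$-unanimous, where
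$$\varepsilon\le\varepsilon_1=O(L_0\varepsilon)=O(\eta/\Lambda^2).$$

Now take $u$ uniform in $U'$, and put $X=(wu)^{-1}P$. Then $s_uX=u^{-1}P$. Each of $u$ and $wu$ is uniform on a subset of $U$ of at least half its measure. The mixture of the pair $(X,s_u)$ is therefore $(2\varepsilon_1,\lambda^{14})$-unanimous, and both of its sets are tame.

Apply Lemma 3 to this pair, with $L=40\ell$ and with $3\tau$ in place of $\tau$. Call the resulting set $V$. For an independent $v$ uniform in $V$, the set
$$Z=v^{-1}X=(wuv)^{-1}P$$
is $(\varepsilon_2,\lambda^{11})$-unanimous, with $\varepsilon_2=O(\eta/\Lambda)<1/4$. It is tame, because $wu$ and $v$ lie in $G_{1/10}$.

By (b), we can fix a value $s$ of $s_u$ with $\mu(V\triangle sV)\le\mu(V)/10$. By (a), each $v\in V$ is a word of length $O(\Lambda)$ in the maps $s_u$, multiplied by a member of $G_r$. We use (7), the bound $\|[s,z]\|\le2|s|r$ for $z\in G_r$, and the identities
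$$[s,gg']=[s,g]g'+g[s,g'],\qquad [s,g^{-1}]=-g^{-1}[s,g]g^{-1}.$$
Since all partial products have norm at most 2, these give
$$\|sv-vs\|=O(\Lambda\lambda^3\kappa)\qquad\text{for all }v\in V.\tag{8}$$

*Step 5: the contradiction.* We have $f_Z(y)=\mathbb E_vf_X(vy)$ and $f_Z(sy)=\mathbb E_vf_X(vsy)$. Let $\varphi(y)=\mathbb E_vf_X(svy)$. The choice of $s$ gives $|\varphi(y)-f_Z(y)|\le1/10$ for every $y$. By (1) and (8),
$$\int|\varphi(y)-f_Z(sy)|\,dy=O(n\Lambda\lambda^3\kappa)=O(\Lambda\lambda^2\kappa).$$
Thus $|f_Z(sy)-f_Z(y)|\le1/5$ outside a set of volume $O(\Lambda\lambda^2\kappa)$.

Outside a further set of volume $O(\lambda^{11})$, both $f_Z(y)$ and $f_Z(sy)$ are within $1/4$ of 0 or 1. They must then lie on the same side of $1/2$. By (6), $\lambda^{11}\le\lambda^2\kappa$. So $Q=\mathrm{Maj}(Z)$ satisfies
$$\mathrm{vol}(Q\triangle sQ)=O(\Lambda\lambda^2\kappa).\tag{9}$$

By (2), some value $g^{-1}P$ of $Z$, with $g\in G_{1/2}$, differs from $Q$ in volume $O(\eta/\Lambda)$. Hence $\mathrm{vol}(P\triangle gQ)\le c_1\eta$. The map $gsg^{-1}$ belongs to $G$ and has size between $\kappa/9$ and $9\kappa<1/2$. Applying Lemma 1 to this map and the set $gQ$ gives
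$$\mathrm{vol}(Q\triangle sQ)=\Omega(\eta\kappa)=\Omega(\lambda\kappa).$$
This contradicts (9) when $\Lambda_0$ is large enough, because $\Lambda\lambda\to0$. $\square$

## 4. Constructing Pose Trees

In Theorem 1, the two members of a pair must be copies of the same model, but different pairs may come from different models. This is what allows the pose to be settled before the identity.

**Theorem 2** *For each $d$ there is a constant $c$ with the following property. Let $G$ be a closed group of affine maps of $\mathbb R^d$, and let $0<\sigma\le1$. Suppose that each of $k$ models, in every allowed pose from $G$, lies in $B$, has boundary size at most $n$ and is $\eta$-asymmetric. Then there is a pose tree of accuracy $\sigma$, tolerance $(\eta\sigma/2n)^c$ and height $O\big(\eta^{-1}\lg(2k)\lg^c(2n/\eta\sigma)\big)$.*

**Proof.** Let $\Lambda=\lceil\lg(2n/\eta\sigma)+\Lambda_0\rceil$. Take $\lambda$ and $\varepsilon$ as in Theorem 1, and put $\delta=\lambda^{22}$.

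We first choose finitely many candidates. If $g,g_0$ are allowed poses of one model, then $\|gg_0^{-1}\|=O(1/\eta)$. To see this, let $t$ be the norm of the linear part of $gg_0^{-1}$. The preimage of $B$ lies in a slab of width $2/t$ and contains a subset of $B$ of volume at least $\eta$. Thus $t=O(1/\eta)$, and the translation part has length at most $1+t$.

For each model fix $g_0$. Choose a maximal set of allowed poses $g'$ whose matrices $g'g_0^{-1}$ are pairwise at least $c_2\eta\delta$ apart, where $c_2$ is a small constant. These poses are the *candidates*, and there are $2^{O(\Lambda)}$ of them per model. Since
$$g'g^{-1}-1=(g'g_0^{-1}-gg_0^{-1})\,g_0g^{-1},$$
every allowed pose $g$ has a candidate $g'$ with $|g'g^{-1}|\le\delta/3$.

We maintain a set of surviving candidates. After a hit at $x$, discard those whose placements are disjoint from the ball $B(x,2\delta)$. After a miss, discard those whose placements contain that ball.

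Suppose that the scene is $gM_i$ and that $g'$ is a candidate for $g$ as above. The map $g'g^{-1}$ sends $B(x,\delta)$ into $B(x,2\delta)$. If the larger ball is wholly inside or wholly outside $g'M_i$, then the smaller ball is on the same side of $gM_i$, and the answer is truthful. So $g'$ is never discarded.

A *conflict* is an ordered pair $(g_1,g_2)$ of surviving candidates of one model $M$ with $|g_2g_1^{-1}|\ge\sigma/2$. While conflicts remain, apply Theorem 1 to the pair $(g_1M,\,g_2g_1^{-1})$ given by a uniformly random conflict. Let $W$ be its mixture. By Markov's inequality, the points that lie within $3\delta$ of the boundary of $W$ with probability at least $\varepsilon/2$ have volume at most
$$6n\delta/\varepsilon\le6\lambda^{19}<\lambda^{18}.$$

Some $\varepsilon$-balanced point $x$ is outside this set, and necessarily $x\in B$. The ball $B(x,3\delta)$ lies inside $W$ with probability at least $\varepsilon/2$, and outside $W$ with probability at least $\varepsilon/2$. Probe any point of $B$ within $\delta$ of $x$. Either answer removes at least a fraction $\varepsilon/2$ of the conflicts.

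There are at most $k2^{O(\Lambda)}$ conflicts at the start, so none remains after $O((\Lambda+\lg k)/\varepsilon)$ probes. Assign to each model any surviving candidate, or any allowed pose if it has none. For the model that is present, $|g_ig'^{-1}|<\sigma/2$ and $|g'g^{-1}|\le\delta/3$, so $|g_ig^{-1}|\le\sigma$. Since $\Lambda=O(\lg(2n/\eta\sigma))$, the height and tolerance are as stated for a suitable $c$. $\square$

We can now compare recognition with and without a known pose. Let $R(t)$ be the least height of a $t$-tolerant tree that names the model for every allowed pose. Let $F(t)$ be the largest such height among the fixed-position libraries obtained by keeping one allowed pose per model. Either value is infinite if a required tree does not exist.

**Corollary 1** *Under the hypotheses of Theorem 2, let $h^*$ and $\delta$ be its height bound and tolerance. Then*
$$F(\delta)\le R(\delta)\le F(4\sigma)+h^*.$$
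*If $|g'g^{-1}|>\sigma$ for all distinct allowed poses $g,g'$ of each model, then $F(t)\le R(t)\le F(t)+h^*$ for every $0\le t\le\delta$.*

**Proof.** The lower bounds hold because fixing the poses only restricts the possible scenes. For the upper bounds, attach to each leaf of the pose tree an optimal tree for the sets $g_1M_1,\dots,g_kM_k$, with tolerance $4\sigma$ in the first case and $t$ in the second.

In the second case, the assigned pose of the model that is present is exact. In the first case, let the scene be $gM_i$. For $x\in B$, the map $g_ig^{-1}$ sends the open ball of radius $\delta$ about $x$ into the open ball of radius $\delta+3\sigma\le4\sigma$. A probe at distance at least $4\sigma$ from the boundary of $g_iM_i$ is therefore answered as it would be for $g_iM_i$. $\square$

**Remarks.**

1. The probes can be taken from a fixed set of $2^{O(\Lambda)}$ points that comes within $\delta$ of every point of $B$. Given the candidates, the next probe is found with a number of ball containment and disjointness tests polynomial in $k$, $n$, $1/\eta$ and $1/\sigma$.

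2. Suppose that one model is replicated at poses more than $\sigma$ apart. Applying Theorem 1 to a random pair of distinct survivors shows that the greedy heuristic of [2] itself builds a tree of height $\eta^{-1}\Lambda^{O(1)}$.

3. The factor $1/\eta$ is necessary in the worst case, since a small cube of volume $\Theta(\eta)$ has $\Omega(1/\eta)$ disjoint translates in $B$.

4. Asymmetry cannot be replaced by a bound on volume. Rotate a disk that has a notch of diameter $t$ in its rim. Each probe falls in the notch for only an $O(t)$ fraction of the angles. An adversary who answers as for the intact disk forces $\Omega(1/t)$ probes, although the area and the boundary size are constant.

## 5. The Special Case of Digital Translations

When the motions commute, Steps 2 to 4 above are unnecessary and the exponent becomes small. In this section the image $I$ is a cube of $N\ge2$ pixels in $\mathbb Z^d$. A model is any set of pixels, and it may appear at any integer translation that keeps it inside $I$. Answers are exact. An *exact pose tree* must assign the correct translation to the model that is present.

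**Theorem 3** *For fixed $d$, if each of $k$ models has at least $\rho N$ pixels, then there is an exact pose tree of height $O(\rho^{-1}\lg N\,\lg kN)$.*

**Proof.** A conflict is now a pair $(P,P+t)$ of distinct surviving translates of one model. There are at most $kN^2$ conflicts. Let $W$ be the mixture for a uniformly random one.

Let $V$ be a cube whose side is $40d$ times that of $I$. Put $\ell=\lg|V|=O(\lg N)$ and $\varepsilon=\rho/(160\ell)$. It suffices to find an $\varepsilon$-balanced pixel, since either answer there removes a fraction $\varepsilon$ of the conflicts. Suppose that there is none. Then $Q=\mathrm{Maj}(W)$ has at least $(\rho-\varepsilon)N$ pixels.

Apply Lemma 2 to $V$ in the group $\mathbb Z^d$, with single points as cells and $\beta=1/20$. Let $U$ be the resulting set. For $y\in\mathbb Z^d$, let $p(y)$ and $q(y)$ be the fractions of $U+y$ that lie in $Q$ and in $I$, respectively. Color $u\in U$ by $1_Q(u+y)$.

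The set $W$ disagrees with $Q$ with probability at most $\varepsilon$ at each pixel of $I$, and never outside $I$. Charging each edge with ends of different colors to one of its ends, as in Lemma 3, bounds the cut by $2\varepsilon q(y)|U|$. Hence
$$\min(p(y),1-p(y))\le40\ell\varepsilon\,q(y)=\rho\,q(y)/4\le1/4.$$

Some conflict has a vector $t\ne0$ with $|U\triangle(U+t)|\le|U|/10$. Along $y,y+t,y+2t,\dots$, the value of $p$ changes by at most $1/10$ per step and is eventually 0. It cannot cross the gap between $1/4$ and $3/4$, so $p(y)\le\rho\,q(y)/4$ for every $y$. Summing over $y$ gives $|Q|\le\rho N/4$, a contradiction. $\square$

**Remark.** In Shift Finding [3], a known string $S$, equal to 0 on the left and 1 on the right of a window of length $N$, is shifted by at most $N$. Apply Theorem 3 to the single model with indicator $S(x)-S(x-3N)$. Each probe needs at most one query to the shifted string, so $O(\lg^2N)$ queries suffice.

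For libraries, the product of two logarithms in Theorem 3 is nearly unavoidable.

**Theorem 4** *Fix positive integers $d$ and $b$. For infinitely many $N$ and every $k$ with $N\le k\le2^{(\lg N)^b}$, there are $k$ models, each with at least $N/10$ pixels, for which every exact pose tree has height $\Omega\big(\lg N\,\lg k/(\lg\lg N)^2\big)$. The implied constant may depend on $b$.*

**Proof.** Let $m$ be a large multiple of $d$, and let $N=(m+2)^m$. Reading blocks of $m/d$ coordinates as numbers in base $m+2$ defines an additive map $\mathbb Z^m\to\mathbb Z^d$. It carries $\{0,\dots,m+1\}^m$ bijectively onto a cube of $N$ pixels, so we may work in this $m$-dimensional image. Put
$$Q=\{1,\dots,m\}^m,\qquad w=4b+3,\qquad q=\left\lfloor\frac{m\lg k}{(4w+4)\lg m}\right\rfloor.$$
Then $q\le m^{2b+1}$, and so $q^2\le\frac14\binom mw$ for large $m$.

We construct a random model $P$. Choose $t\in\{0,1\}^m$ uniformly among the vectors with exactly $w$ ones. Call a pair $(x,x+t)$ *crossing* if exactly one of its ends lies in $Q$. Independently for each crossing pair, mark its inner end with probability $1/m$, and otherwise mark its outer end.

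If $(x,x+t)$ is not crossing, set $1_P(x)=1_Q(x)$. If it is crossing, let $1_P(x)$ be the value of $1_Q$ at its unmarked end. Then $P$ and $P+t$ both lie in the image, and they differ from $Q$ only at marked points. Moreover $|P|\ge(m-1)^wm^{m-w}\ge N/10$ for large $m$.

Fix a set $A$ of at most $q$ probes. With probability at least $3/4$, no two points of $A$ differ by $t$. A point of $A\setminus Q$ has a coordinate equal to 0 or $m+1$. It belongs to at most one crossing pair, and only if $t$ has a one in that coordinate, which has probability $w/m$.

By Markov's inequality, with probability at least $1/4$ no crossing pair has both ends in $A$, and at most $2wq/m$ crossing pairs have their outer end in $A$. At most $2q$ crossing pairs have their inner end in $A$. So $A$ contains no marked point with probability at least
$$\tfrac14\,m^{-2wq/m}(1-1/m)^{2q}\ \ge\ \tfrac14\,m^{-(2w+2)q/m}\ \ge\ \frac1{4\sqrt k}.$$

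Choose $k$ models independently in this way. The probability that some set $A$ contains a marked point of every model is at most $(N+1)^qe^{-\sqrt k/4}$. This is less than 1, since $k\ge N$ and $q$ is polylogarithmic in $N$. Fix a library for which no such $A$ exists.

Now answer every probe according to $Q$. After at most $q$ probes, some model is consistent with all the answers in both positions $P$ and $P+t$. These two scenes reach the same leaf, so an exact pose tree has height greater than $q$. Finally, $m=\Theta(\lg N/\lg\lg N)$. $\square$

**Remark.** Replacing pixels by small cubes turns this library into an instance of Theorem 2 with constant $\eta$ and with $n,1/\sigma=O(N)$. Since $b$ is arbitrary, the height in Theorem 2 cannot be improved to $O(\lg k)+\mathrm{polylog}(n/\sigma)$, even for translations.

## 6. Conclusions

Shared boundaries can force a decision tree to test different models almost one at a time. We have shown that they cannot do this to the poses of a model that is far from symmetric. In fixed dimension and for constant $\eta$, polylogarithmically many probes reduce recognition under an unknown affine pose to recognition in fixed position, up to a small tolerance. The fixed-position problem that remains can still be expensive, and our robustness guarantee covers only the reduction.

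Several questions remain.

- Our exponent $a$ grows like $d^4$, and we have not tried to reduce it. Does height $O(\eta^{-1}\Lambda(\Lambda+\lg k))$ suffice for rigid motions, in analogy with Theorem 3?
- Can the tolerance be raised from $(\eta\sigma/2n)^c$ to a constant multiple of $\sigma$ for natural classes of models?
- Can the factor $(\lg\lg N)^2$ between Theorems 3 and 4 be removed?
- Is there a similar reduction when the model is partly occluded?

## References

1. E. M. Arkin, M. T. Goodrich, J. S. B. Mitchell, D. Mount, C. D. Piatko, and S. S. Skiena. "Point probe decision trees for geometric concept classes," *Proc. 3rd Workshop Algorithms Data Struct.*, LNCS 709 (1993), 95–106.
2. E. M. Arkin, H. Meijer, J. S. B. Mitchell, D. Rappaport, and S. S. Skiena. "Decision trees for geometric models," *Internat. J. Comput. Geom. Appl.*, **8** (1998), 343–363.
3. V. Braverman, R. Krauthgamer, A. Krishnan, and S. Sapir. "Lower bounds for pseudo-deterministic counting in a stream," *Proc. ICALP*, 2023. arXiv:2303.16287.
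4. N. H. Bshouty and W. Makhoul. "On polynomial time constructions of minimum height decision tree," arXiv:1802.00233, 2018.
5. L. Crombez, G. D. da Fonseca, and Y. Gerard. "Efficient algorithms for Battleship," arXiv:2004.07354, 2020.
6. S. Dasgupta. "Coarse sample complexity bounds for active learning," *Adv. Neural Inf. Process. Syst.*, **18** (2005).
7. C. M. Dawson and M. A. Nielsen. "The Solovay–Kitaev algorithm," *Quantum Inf. Comput.*, **6** (2006), 81–95.
8. E. Friedman. "Active learning for smooth problems," *Proc. COLT*, 2009.
9. E. Joseph and S. Skiena. "Model-based probing strategies for convex polygons," *Comput. Geom. Theory Appl.*, **2** (1992), 209–221.
10. R. Kannan, S. Vempala, and A. Vetta. "On clusterings: good, bad and spectral," *J. ACM*, **51** (2004), 497–515.
11. J. Komlós and E. Szemerédi. "Topological cliques in graphs II," *Combin. Probab. Comput.*, **5** (1996), 79–90.
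12. S. Korman, D. Reichman, and G. Tsur. "Tight approximation of image matching," arXiv:1111.1713, 2011.
13. T. Leighton and S. Rao. "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *J. ACM*, **46** (1999), 787–832.
14. R. D. Nowak. "The geometry of generalized binary search," *IEEE Trans. Inform. Theory*, **57** (2011), 7893–7906.
15. H. Zassenhaus. "Beweis eines Satzes über diskrete Gruppen," *Abh. Math. Sem. Univ. Hamburg*, **12** (1938), 289–312.
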